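# Minimax Rates for a Latent Time Series in Nonparametric Panel Regression with Individual Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a latent time series can be recovered from a panel of $n$ units and $T$ periods that also contains individual effects and a nonparametric covariate effect. The covariate densities may change over time but are bounded above and below on a common cube. The serial dependence of the covariates is unrestricted. For one covariate and any Hölder smoothness of at least one, the minimax total squared error has order $Tn^{-2/3}$ when the series is measured from its first value, and order $T/n+T^{1/3}n^{-2/3}$ when it is measured from its mean. The root-$n$ rate is therefore lost in short panels. For the centred series it returns, on average over periods, exactly when $T$ is at least of order $\sqrt n$. We give the rates for every dimension and smoothness, up to a logarithmic factor in one regime. We also characterize the contrasts that remain root-$n$ estimable for given marginal densities, and exhibit two-period designs whose exact exponent depends on the law of motion of the covariates.

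*Keywords and Phrases:* Fixed Effects; Lower Bounds; Panel Data; Stayers; Time Effects

## 1 Introduction

Period effects estimated from a panel are often treated afterwards as an observed time series. Linton, Nielsen and Nielsen (2009), henceforth LNN, justified this practice in the model $Y_{it}=\theta_t+g(X_{it})+u_{it}$, where $g$ is unknown and the density $f_t$ of the scalar covariate changes with $t$. For covariates that are independent over time, they estimate $\theta_t$ at rate $n^{-1/2}$. They also prove that $\sum_t(\hat\theta_t-\theta_t)^2\to0$ in probability, under bandwidth conditions that require $T=o(\sqrt n)$. In closing, they suggest that individual effects can be handled by differencing or demeaning, which leaves a model much like the original one.

In this paper we find out how far their results extend to individual effects when the covariates may be persistent. The difficulty is that differencing retains only the movements of each unit's covariate. These need not identify $g$, and their effect can resemble a shift in $\theta_t$. We impose no condition on them. We assume instead that the densities $f_t$ are bounded above and below on a common cube.

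With one covariate and $g$ at least Lipschitz, the conclusions are as follows. The best uniform rate for $\theta_t-\theta_1$ is $n^{-1/3}$, and further smoothness does not improve it. Under the normalization $\theta_1=0$ of LNN, the total squared error can be made to vanish if and only if $T=o(n^{2/3})$. If the series is centred instead, the condition becomes $T=o(n)$, as it would be if $g$ were known. This last result is the main one. Its proof rests on a geometric inequality showing that the covariate effect cannot closely imitate many different patterns of period effects at once.

Work on nonparametric panels with fixed effects has concentrated on the regression function, under conditions that identify it. See Mammen, Støve and Tjøstheim (2009), Boneva, Linton and Vogt (2015), and Lee and Robinson (2015). Rücker, Vogt and Linton (2026) allow arbitrary temporal dependence but assume a restricted eigenvalue condition.

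In models with richer heterogeneity, Graham and Powell (2012) and Chernozhukov et al. (2015) recover time effects from stayers, that is, units whose covariates do not move. Graham and Powell obtain slower than parametric rates. Ishihara (2020) proves identification without stayers by chaining observed moves under a condition on the joint support, and estimates a parametric version of his model. Exact confounding of period effects with a moving covariate is the age-period-cohort problem, see Kuang, Nielsen and Nielsen (2008). We know of no earlier minimax rates for the period effects under conditions on the marginal densities alone.

Section 2 sets out the model and section 3 defines two estimators. Section 4 treats comparisons between periods, and section 5 treats the whole series. Section 6 concludes. The appendix contains the proofs.

## 2 Model

We observe the balanced panel

$$Y_{it}=\alpha_i+\theta_t+g(X_{it})+u_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1}$$

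with $n,T\ge2$, and put $N=nT$. The effects $\alpha_i$ are unrestricted and may depend on the covariates. The vector $\theta\in\mathbb R^T$ is arbitrary. A random series independent of the covariates and errors, stationary or not, is covered by conditioning.

Fix $d\ge1$, $s>0$, $L>0$, $\sigma>0$ and $B>1$. Let $\|g\|_s$ be the Hölder norm that bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest ones.

**ASSUMPTION A.**

1. *The paths $(X_{i1},\dots,X_{iT})$ are i.i.d. across $i$. Each $X_{it}$ takes values in $[0,1]^d$ and has a density with $1/B\le f_t\le B$ there.*
2. *$\|g\|_s\le L$.*
3. *Given all the covariates, the error vector $u\in\mathbb R^N$ has mean zero and covariance matrix at most $\sigma^2I$.*

LNN have $d=1$ and $s=3$. We drop their independence assumptions over time. On the other hand, we require a balanced panel and a common support, where they need only overlapping supports. Overlap is not enough in (1): if $X_{it}=X_{i1}+\epsilon(t-1)$, a linear $g$ cannot be distinguished from a linear trend in $\theta_t$. Note that Assumption A does not identify $g$, since it allows covariates that never move.

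The level of $\theta$ needs a normalization, and we consider two. With $\bar\theta=T^{-1}\sum_t\theta_t$, define

$$R_{\rm base}=\inf\sup E\sum_{t=2}^T\{\hat\theta_t-(\theta_t-\theta_1)\}^2,\qquad R_{\rm mean}=\inf\sup E\sum_{t=1}^T\{\hat\theta_t-(\theta_t-\bar\theta)\}^2 .$$

The infimum is over all estimators and the supremum over all models satisfying Assumption A. Put

$$\beta=\min(s,1),\qquad \kappa=d/\beta .$$

Unless stated otherwise, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $(d,s,L,\sigma,B)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Assumption A2 gives $|g(x)-g(x')|\le C|x-x'|_\infty^\beta$.

## 3 Estimation

Neither of our estimators estimates $g$.

The first compares period $t$ with period 1. Divide the cube into $q^d$ congruent cubic cells, with $q=\lceil n^{1/(2\beta+d)}\rceil$. Let $n_A$ be the number of units in cell $A$ in period 1, and let $P_t(A,A')$ be the fraction of them found in cell $A'$ in period $t$. If every $n_A$ is positive, $P_t$ is a stochastic matrix. Let $\pi_t$ be its stationary distribution of smallest Euclidean norm, and set

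$$\hat\theta_t=\sum_{i=1}^n w_{it}(Y_{it}-Y_{i1}),\qquad w_{it}=\pi_t(A)/n_A\quad\text{when }X_{i1}\in A. \tag{2}$$

If some $n_A$ is zero, use $w_{it}=1/n$. Stationarity gives the weighted sample the same distribution over cells in both periods, so $g$ nearly cancels. This is a sample version of the familiar fact that a coboundary integrates to zero against an invariant measure.

The second estimator pools all periods. Define matrices $F$ and $D$ acting on arrays $y\in\mathbb R^N$ by

$$(Fy)_t=\bar y_{\cdot t}-\bar y_{\cdot\cdot},\qquad (Dy)_{it}=y_{it}-\bar y_{i\cdot}-\bar y_{\cdot t}+\bar y_{\cdot\cdot},$$

where dots denote averaging. Call an array $G=(G_{it})$ of vectors in a Euclidean space *admissible* if

$$|G_{it}|\le1,\qquad |G_{it}-G_{i't'}|\le|X_{it}-X_{i't'}|_\infty^\beta\quad\text{for all indices.}$$

Let $\mathcal S$ be the set of $N\times N$ Gram matrices of admissible arrays. It is a compact convex set, cut out of the positive semidefinite cone by linear inequalities. Define

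$$\Psi(V,\Sigma)=\operatorname{tr}\{(F-VD)\Sigma(F-VD)^\top\}+\|V\|^2,$$

$$\tilde\theta=(F-\tilde VD)Y,\qquad \tilde V=\arg\min_{V\in\mathbb R^{T\times N}}\max_{\Sigma\in\mathcal S}\Psi(V,\Sigma). \tag{3}$$

The problem is strictly convex and involves no bandwidth. Choosing linear weights by their worst-case risk follows Donoho (1994) and Armstrong, Kolesár and Kwon (2026). The semidefinite relaxation for a vector target follows Juditsky and Nemirovski (2018). Our contribution is to bound the value of this problem uniformly over the serial dependence.

## 4 Asymptotic results

### 4.1 Comparisons with a base period

**Theorem 1** *Under Assumption A, for all $n,T\ge2$,*

$$R_{\rm base}\asymp T\,n^{-2/(2+\kappa)}.$$

*The estimator (2) attains this order. When $s\ge1$, the lower bound holds even if $g$ is known to be affine.*

For $d=1$ and $s\ge1$, the rate for each $\theta_t-\theta_1$ is $n^{-1/3}$. The loss is due to the individual effects. Without them, one could average the differences of cell means over $\lceil\sqrt n\rceil$ cells and obtain a squared bias and a variance that are both $O(1/n)$.

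The least favourable designs depend on $n$. Their densities are continuous, and they can be taken within $O(\eta_n)$ of the uniform density at the cost of a factor $\eta_n^2$ in the lower bound. Since $\eta_n$ may tend to zero arbitrarily slowly, adding the equicontinuity assumption of LNN, with no specified modulus, would not improve the exponent. The next two results fix first the marginal densities and then the entire design.

### 4.2 Given marginal densities

**Theorem 2** *Fix $T$, densities $f_1,\dots,f_T$ as in A1, and $\gamma\in\mathbb R^T$ with $\sum_t\gamma_t=0$. Let $R_n(\gamma)$ be the minimax mean squared error for $\gamma^\top\theta$ over the models that satisfy Assumption A and have these marginal densities. If $\sum_t\gamma_tf_t=0$ almost everywhere, then $R_n(\gamma)=O(1/n)$. Otherwise $nR_n(\gamma)\to\infty$.*

In particular, $\theta_t-\theta_1$ is root-$n$ estimable uniformly over the serial dependence if and only if $f_t=f_1$ almost everywhere. Any change in the covariate distribution rules this out, however small or smooth the change is.

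### 4.3 A given law of motion

Consider two inputs, as in the production example of LNN, and suppose that the dispersion of each changes by a fixed factor. The supports now overlap without being equal, so the following design replaces A1.

**Theorem 3** *Let $T=d=2$, let $X_{i1}$ be uniform on $[-1,1]^2$, and let $X_{i2}=\operatorname{diag}(a,b)X_{i1}$. Here $a,b>0$ are fixed and none of $a$, $b$, $ab$ equals one. Suppose that A2 holds on a fixed rectangle containing both supports, and that A3 holds. The minimax mean squared error for $\theta_2-\theta_1$ has exact order $n^{-2s/(2s+d^*)}$, with constants depending also on the design, where*

$$d^*=\begin{cases}2,&\log a\,\log b>0,\\[4pt] 2-\dfrac{\min(|\log a|,|\log b|)}{\max(|\log a|,|\log b|)},&\log a\,\log b<0.\end{cases}$$

The only point that does not move is the origin, and smoothing around it gives the order $n^{-2s/(2s+2)}$. This is optimal when both inputs spread out or both contract. When one spreads and the other contracts, it is not. The optimal estimator then compares two long chains of movers that have nearly the same endpoints but differ in length by one step. For example, $a=3$ and $b=1/2$ give $d^*=2-\log2/\log3$.

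## 5 Time series analysis

LNN justify time series inference on the estimated series through the criterion of Hansen, Nielsen and Nielsen (2004), that the total squared error tends to zero. For procedures that are unchanged when a constant is added to the series, such as slope estimation in an autoregression with an intercept, the centred series is all that is needed. Its risk can be much smaller than $R_{\rm base}$.

**Theorem 4** *Under Assumption A, for all $n,T\ge2$,*

$$R_{\rm mean}\ge cT\Big\{\frac1n+(nT)^{-2/(2+\kappa)}+n^{-2/\kappa}\Big\},$$

*and the risk of the estimator (3) is at most*

$$CT\Big\{\frac1n+(nT)^{-2/(2+\kappa)}+n^{-2/\kappa}(\log n)^{1+2/\kappa}\Big\}.$$

If $\kappa<2$, the last terms are negligible and the bounds match for all $n$ and $T$. If $\kappa\ge2$, they match when $T\le n^{2/\kappa-\epsilon}$ for a fixed $\epsilon>0$, and they always match up to the logarithmic factor. Comparing terms gives the following.

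**Corollary** *Suppose that Assumption A holds and $n\to\infty$, with $T=T(n)\ge2$.*

1. *$R_{\rm base}\to0$ if and only if $T=o(n^{2/(2+\kappa)})$.*
2. *If $\kappa<2$, then $R_{\rm mean}\to0$ if and only if $T=o(n)$. Moreover $R_{\rm mean}=O(T/n)$ if and only if $n^{\kappa/2}=O(T)$.*
3. *If $\kappa\ge2$, then $T=o(n^{2/\kappa})$ is necessary for $R_{\rm mean}\to0$, and $T(\log n)^{1+2/\kappa}=o(n^{2/\kappa})$ is sufficient.*

For every $s\ge1$, the permitted panel lengths are as follows.

| Covariates | Measured from $\theta_1$ | Measured from $\bar\theta$ |
|---|---|---|
| $d=1$ | $T=o(n^{2/3})$ | $T=o(n)$ |
| $d\ge2$ | $T=o(n^{2/(d+2)})$ | $T=o(n^{2/d})$, up to logarithms |

Thus the choice of normalization changes the exponent. With one covariate, the centred series can be estimated at the known-$g$ order $T/n$ precisely when $T$ is at least of order $\sqrt n$. With two covariates and $\theta_1=0$, the restriction $T=o(\sqrt n)$ is necessary and sufficient.

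## 6 Conclusions

When the covariate densities are bounded above and below on a common cube, the latent series can be estimated in the presence of individual effects without any assumption on how the covariates move. The cost is a slower worst-case rate in short panels, which smoothness beyond the Lipschitz condition does not reduce. With one covariate and $s>1/2$, a sufficiently long panel removes this cost for the centred series.

We have not determined whether the logarithmic factor in Theorem 4 is needed when $\kappa\ge2$. Nor have we found the exact rate for given marginal densities in Theorem 2.

## A Appendix

### A.1 Lemmas

Divide $[0,1]^d$ into $M=q^d$ congruent cubic cells. A period $t$ is *regular at level $q$* if each cell contains between $n/(2BM)$ and $2Bn/M$ of the points $X_{1t},\dots,X_{nt}$. This always holds for $q=1$. By Chernoff's bounds, it fails with probability at most

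$$2M\exp\{-n/(8BM)\}. \tag{4}$$

Let $Q=\max\{1,\lfloor(n/(32B\log n))^{1/d}\rfloor\}$ and $\rho=Q^{-\beta}$, so that $\rho\le C(\log n/n)^{1/\kappa}$. Call a period *regular* if it is regular at all levels $q\le Q$. By (4), a given period is irregular with probability at most $2n^{-2}$.

For an admissible array $G$, write

$$\Theta_t=\bar G_{\cdot t}-\bar G_{\cdot\cdot},\qquad r_{it}=G_{it}-\bar G_{i\cdot}-\Theta_t .$$

Note that $|\Theta_t|\le1$. The first two lemmas are deterministic. The important feature of the first is that the exponent of $k$ exceeds one.

**Lemma 1** *Let $G$ be admissible and $32\rho\le\delta\le1$. Let $S$ be a set of $m\ge1$ regular periods such that $\delta\le|\Theta_t|\le2\delta$ for $t\in S$ and $\sum_{t\in S}\Theta_t\Theta_t^\top\preceq\lambda I$. With $k=m\delta^2/\lambda$,*

$$\sum_{t\in S}\sum_{i=1}^n|r_{it}|^2\ge c\,nm\delta^2\min\{1,\delta^\kappa k^{9/8}\}.$$

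**Proof of Lemma 1.** Put $\epsilon=1/32$ and use the cells of level $q=\lceil(\epsilon\delta)^{-1/\beta}\rceil\le Q$. Then $M\le C\delta^{-\kappa}$, and $G$ varies by at most $\epsilon\delta$ within a cell. For each cell $A$, let $z_A$ be the value of $G$ at one observation in $A$.

*Step 1: bounded $k$.* Fix $t\in S$ and let $e=\Theta_t/|\Theta_t|$. Take the cell of an observation that minimizes $\langle G_{i't'},e\rangle$ over the whole panel. At least $n/(2BM)$ units occupy this cell in period $t$. Each has $\langle G_{it}-\bar G_{i\cdot},e\rangle\le\epsilon\delta$, and hence $|r_{it}|\ge(1-\epsilon)\delta$. The sum in the lemma is therefore at least $cnm\delta^{2+\kappa}$. This proves the result for $k\le k_0$, where $k_0$ is a constant chosen below. From now on let $k>k_0$.

*Step 2: random pairs of periods.* Draw $\omega=(t,t')$ uniformly from $S^2$ and put $\xi=\Theta_{t'}-\Theta_t$. For any fixed vector $v$ and $x>0$, Markov's inequality gives

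$$P(|\langle\Theta_t,v\rangle|\ge x)\le\frac{\delta^2|v|^2}{kx^2}. \tag{5}$$

Call $\omega$ *proper* if $|\langle\Theta_t,\Theta_{t'}\rangle|\le\epsilon\delta^2$. By (5), this fails with probability at most $4/(k\epsilon^2)$.

If $\omega$ is proper and $|\xi-v|\le3\epsilon\delta$, then $|v|\le5\delta$, and both $\langle\Theta_{t'},v\rangle$ and $-\langle\Theta_t,v\rangle$ are at least $(1-7\epsilon)\delta^2\ge\delta^2/2$. Since $t$ and $t'$ are independent, (5) yields, for every $v$,

$$P(\omega\text{ proper},\ |\xi-v|\le3\epsilon\delta)\le\pi:=10^4k^{-2}. \tag{6}$$

Say that unit $i$ *follows* $\omega$ if $|r_{it'}-r_{it}|\le\epsilon\delta$. We have $G_{it'}-G_{it}=\xi+r_{it'}-r_{it}$. So if a follower moves from cell $A$ in period $t$ to cell $A'$ in period $t'$, then

$$|z_{A'}-z_A-\xi|\le3\epsilon\delta. \tag{7}$$

Say that $A$ is *blocked* for $\omega$ if at least half of its occupants in period $t$ do not follow $\omega$. Let $p(A)$ be the probability of this, and $\bar p=\sum_Ap(A)$. Then

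$$\frac4m\sum_{t\in S}\sum_i|r_{it}|^2\ge E\sum_i|r_{it'}-r_{it}|^2\ge\bar p\,\frac{n}{4BM}\,\epsilon^2\delta^2 .$$

It therefore suffices to show that $\bar p\ge c\min(M,k^{9/8})$.

Let $J=\lfloor c_1k^{3/2}\rfloor$, with $c_1$ depending only on $B$ and so small that $64B^2\pi^3J^4\le1/4$. Choose $k_0$ so that $k>k_0$ implies $J\ge1$, $J\pi\le1/4$ and $112/(k\epsilon^2)\le1/4$. By (6) and (7), for every cell $A$ and every fixed set $H$ of at most $J$ cells,

$$P(\omega\text{ is proper and some follower moves from }A\text{ into }H)\le J\pi. \tag{8}$$

If $M\le J$, take $H$ to be all cells. An unblocked cell contains a follower, so $1-p(A)\le1/4+1/4$. Hence $\bar p\ge M/2$, as required.

*Step 3: the case $M>J$.* Let $H$ consist of the $J$ cells with the largest values of $p$. Then $p(A)\le\bar p/J$ for $A\notin H$.

Say that $A$ *drains* for $\omega$ if $\omega$ is proper, $A$ is not blocked, and all followers in $A$ move into $H$. Let $p'(A)$ be the probability of this. By (8), $p'(A)\le J\pi$. A draining cell sends at least $n/(4BM)$ units into $H$, and $H$ holds at most $2BnJ/M$ units in period $t'$. At most $8B^2J$ cells can therefore drain for any one $\omega$, so $\sum_Ap'(A)\le8B^2J$.

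Now draw four independent pairs $\omega_1,\dots,\omega_4$, with differences $\xi_1,\dots,\xi_4$. Let $\zeta=\sum_j\xi_j$, so that $|\zeta|\le16\delta$. With probability at least $3/4$, all 28 inner products between the eight drawn vectors $\Theta_t$ are at most $\epsilon\delta^2$ in absolute value. On this event all four pairs are proper and $\langle\xi_j,\zeta\rangle\ge(2-14\epsilon)\delta^2$.

On the same event, let $A$ maximize $\langle z_A,\zeta\rangle$ over the cells outside $H$. If a follower of $\omega_j$ moves from $A$ to $A'$, then (7) gives

$$\langle z_{A'}-z_A,\zeta\rangle\ge(2-62\epsilon)\delta^2>0,$$

so $A'\in H$. Thus, for each of the four pairs, $A$ either is blocked or drains. A union bound over $A\notin H$ and the independence of the pairs give

$$\frac34\le\sum_{A\notin H}\{p(A)+p'(A)\}^4\le\frac{8\bar p^{\,4}}{J^3}+64B^2\pi^3J^4 .$$

The last term is at most $1/4$. Hence $\bar p\ge J^{3/4}/2\ge ck^{9/8}$. ∎

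**Lemma 2** *If $G$ is admissible and $\sum_{i,t}r_{it}r_{it}^\top\preceq I$, then*

$$\sum_{t\ \rm regular}|\Theta_t|^2\le CT\{n^{-1}+(nT)^{-2/(2+\kappa)}+\rho^2\log n\}.$$

**Proof of Lemma 2.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $\sum_{t\ \rm regular}\Theta_t\Theta_t^\top$, with orthonormal eigenvectors $e_j$. There are at most $T$ of them. Fix an index $K$ and apply to the array the contraction

$$v\mapsto\big((\lambda_K/\lambda_j)^{1/2}\langle v,e_j\rangle\big)_{j\le K}.$$

The image, marked by primes, is admissible and satisfies

$$\sum_{t\ \rm regular}\Theta'_t\Theta_t'^\top=\lambda_KI_K,\qquad\sum_{i,t}|r'_{it}|^2\le K .$$

Put $W=K\lambda_K=\sum_{t\ \rm regular}|\Theta'_t|^2$ and

$$\delta_0=\max\{32\rho,\ (K^{1/8}nT)^{-1/(2+\kappa)}\}.$$

For each $\delta\in\{\delta_0,2\delta_0,4\delta_0,\dots\}$ with $\delta\le1$, let $S_\delta$ be the set of regular periods with $\delta\le|\Theta'_t|<2\delta$. Let $W_\delta=|S_\delta|\delta^2$ and $R_\delta=\sum_{t\in S_\delta}\sum_i|r'_{it}|^2$, so that $\sum_\delta R_\delta\le K$.

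Lemma 1 applies to each nonempty $S_\delta$ with $k=KW_\delta/W$. It shows that either $W_\delta\le CR_\delta/n$, or $nW_\delta\delta^\kappa(KW_\delta/W)^{9/8}\le CK$. The second alternative is

$$W_\delta\le CW^{9/17}(K^{1/8}n\delta^\kappa)^{-8/17}.$$

We sum over $\delta$. The series is geometric, and $(K^{1/8}n\delta_0^\kappa)^{-1}\le T\delta_0^2$ by the choice of $\delta_0$. Therefore

$$W\le T\delta_0^2+4\sum_\delta W_\delta\le T\delta_0^2+CK/n+CW^{9/17}(T\delta_0^2)^{8/17}.$$

Young's inequality gives $W\le C(T\delta_0^2+K/n)$, and so

$$\lambda_K\le C\Big\{\frac1n+\frac{T\rho^2}K+\frac{T(nT)^{-2/(2+\kappa)}}{K^{1+1/(8+4\kappa)}}\Big\}.$$

The sum over indices $K\le\min(n,T)$ obeys the stated bound.

For the remaining eigenvalues, choose one value of $G$ from each occupied cell of level $Q$. These values span a space of dimension at most $Q^d\le n$, and every $\Theta_t$ lies within $2\rho$ of it. Hence $\sum_{K>n}\lambda_K\le4T\rho^2$. ∎

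**Lemma 3** *There are constants $\eta_0\in(0,1)$ and $C$, and a function $g_0$ with $\|g_0\|_s<\infty$ that is affine when $s\ge1$, with the following property. For $0<\eta\le\eta_0$ and $0<\delta\le1$, there is a pair $(X,X')$ such that $X$ is uniform on $[0,1]^d$, $X'$ has a continuous density on $[0,1]^d$ between $e^{-C\eta}$ and $e^{C\eta}$, and $\Delta=g_0(X')-g_0(X)$ satisfies*

$$0\le\Delta\le\eta\delta,\qquad P(\Delta\ne\eta\delta)\le2\delta^\kappa .$$

**Proof of Lemma 3.** Let $\phi(v)=v^\beta-(d-v)^\beta$ and $g_0(x)=\phi(x_1+\dots+x_d)$. Then $W=g_0(X)$ has a symmetric density $p$ on $(-w,w)$, where $w=d^\beta\ge1$.

The density $p_0$ of the coordinate sum is positive and locally Lipschitz on $(0,d)$, and is proportional to $v^{d-1}$ on $(0,1)$. For $0<v\le d/2$,

$$v^\beta\le w+\phi(v)\le2v^\beta,\qquad\phi'(v)\asymp v^{\beta-1},\qquad|\phi''(v)|\le Cv^{\beta-2}.$$

Since $p(\phi(v))=p_0(v)/\phi'(v)$, it follows by symmetry that

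$$|(\log p)'(y)|\le\frac C{w-|y|}\quad\text{a.e.},\qquad P(w-|W|<\delta)\le2\delta^\kappa. \tag{9}$$

Fix a smooth nondecreasing $\chi$ that equals 0 on $[0,1/4]$ and 1 on $[1/2,\infty)$, and put

$$\tau(y)=y+\eta\delta\,\chi\{(w-|y|)/\delta\}.$$

Then $|\tau'-1|\le C\eta$ and $0\le\tau(y)-y\le4\eta(w-|y|)$. For small $\eta_0$, $\tau$ is a diffeomorphism of $[-w,w]$ that equals the identity near the endpoints. The likelihood ratio $l$ of $\tau(W)$ with respect to $W$ satisfies

$$l(\tau(y))=\frac{p(y)}{p(\tau(y))\tau'(y)}.$$

It is continuous, and $|\log l|\le C\eta$ by (9).

Given $X$, draw $X'$ from the conditional law of a uniform point given that $g_0$ equals $\tau(W)$. Then $X'$ has density $l\circ g_0$, and $\Delta=\tau(W)-W$ almost surely. The second part of (9) completes the proof. ∎

Our lower bounds use Le Cam's method (Tsybakov, 2009, chapter 2). If two laws are within total variation distance $1/2$, then every estimator errs, with probability at least $1/4$ under one of them, by at least half the distance between their targets. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices.

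We always take i.i.d. $N(0,\sigma^2)$ errors. We compare the model $\alpha=\theta=g=0$ with an alternative that has the same covariate law and conditional means $m_{it}$. Then

$$\mathrm{KL}=\frac1{2\sigma^2}\sum_{i,t}Em_{it}^2,\qquad\mathrm{TV}\le P(\text{some }m_{it}\ne0). \tag{10}$$

### A.2 Proof of Theorem 1

*Upper bound.* The weights in (2) are nonnegative and sum to one, so the conditional mean squared error is always at most $C$.

Suppose that period 1 is regular at level $q$. Since $\pi_tP_t=\pi_t$, we have $\sum_iw_{it}\{\bar g(X_{it})-\bar g(X_{i1})\}=0$ for every $\bar g$ that is constant on cells. The conditional bias is therefore at most $Cq^{-\beta}$. The conditional variance is at most

$$2\sigma^2\sum_iw_{it}^2\le2\sigma^2\max_iw_{it}\le4\sigma^2Bq^d/n .$$

Both $q^{-2\beta}$ and $q^d/n$ are at most $Cn^{-2/(2+\kappa)}$, and the probability (4) is at most $C/n$. Summing over $t$ gives the upper bound.

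*Lower bound.* Fix $\eta\le\eta_0$ with $e^{C\eta}\le B$, and take i.i.d. pairs $(X_i,X_i')$ from Lemma 3. For a nonempty proper subset $S$ of the periods, set $X_{it}=X'_i$ if $t\in S$ and $X_{it}=X_i$ otherwise. With $c_0=L/\|g_0\|_s$, the alternative is

$$g=c_0g_0,\qquad\alpha_i=-c_0g_0(X_i),\qquad\theta_t=-c_0\eta\delta\,1\{t\in S\}.$$

Then $m_{it}=c_0(\Delta_i-\eta\delta)1\{t\in S\}$. By (10), $\mathrm{KL}\le Cn|S|\delta^{2+\kappa}$ and $\mathrm{TV}\le2n\delta^\kappa$. Hence $\mathrm{TV}\le1/2$ for

$$\delta=c\max\{(n|S|)^{-1/(2+\kappa)},\ n^{-1/\kappa}\}, \tag{11}$$

where $c$ is small and does not depend on $\eta$. For $S=\{1\}$, the two values of $(\theta_t-\theta_1)_{t\ge2}$ are at squared distance $(T-1)(c_0\eta\delta)^2$. This gives $R_{\rm base}\ge c\eta^2Tn^{-2/(2+\kappa)}$. ∎

### A.3 Proof of Theorem 2

If $\sum_t\gamma_tf_t=0$, then $\sum_t\gamma_t\bar Y_{\cdot t}$ is unbiased and has variance $O(1/n)$.

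Otherwise put $\psi=\sum_t\gamma_tf_t$ and $v_t=\int\psi f_t$. Then $\psi$ is bounded and $\gamma^\top v=\int\psi^2>0$. Fix $\epsilon>0$. We construct a smooth function $h$ such that the laws of $h(X_t)-v_t$, with $X_t\sim f_t$, are all within $\epsilon$ of one law in the Wasserstein distance $W_2$.

Let $\nu=N(0,R^2)$, and let $\nu_t$ be the convolution of $\nu$ with the law of $Z=\psi(X_t)-v_t$. As $Z$ is bounded and centred,

$$\chi^2(\nu_t,\nu)=E\exp(ZZ'/R^2)-1=O(R^{-4}),$$

where $Z'$ is an independent copy of $Z$. Talagrand's (1996) inequality states that $W_2^2(\nu_t,\nu)\le2R^2\,\mathrm{KL}(\nu_t,\nu)$. Since $\mathrm{KL}\le\chi^2$, we can fix $R$ with $W_2(\nu_t,\nu)\le\epsilon/3$ for all $t$. This effect of Gaussian smoothing is studied by Chen and Niles-Weed (2022).

Let $h_j(x)=\psi(x)+R\,\Phi^{-1}(\{jx_1\})$, where $\Phi$ is the standard normal distribution function and braces denote the fractional part. For integrable $\varphi$ and bounded 1-periodic $\omega$, Fejér's lemma gives

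$$\int\varphi(x)\,\omega(jx_1)\,dx\to\int\varphi\cdot\int_0^1\omega\qquad\text{as }j\to\infty .$$

Applied to characteristic functions, this shows that $h_j(X_t)-v_t$ converges in law to $\nu_t$. The squares are uniformly integrable, because $f_t\le B$ and $\{jx_1\}$ is uniform under Lebesgue measure. So the convergence also holds in $W_2$. Taking $j$ large and then approximating $h_j$ in $L^2$ by a smooth function gives the required $h$.

Glue the optimal couplings along their common marginal $\nu$. This produces a joint law of $(X_1,\dots,X_T)$ with the prescribed densities and

$$E\{h(X_t)-v_t-h(X_1)+v_1\}^2\le4\epsilon^2\quad\text{for all }t.$$

Use this design with the alternative

$$g=\delta h,\qquad\theta=-\delta v,\qquad\alpha_i=-\delta\{h(X_{i1})-v_1\},\qquad\delta=\frac{\sigma}{2\epsilon\sqrt{nT}}.$$

Assumption A2 holds for large $n$, and (10) gives $\mathrm{KL}\le1/2$. Hence $\liminf_nnR_n(\gamma)\ge c(\gamma^\top v)^2/(T\epsilon^2)$. Now let $\epsilon\to0$. ∎

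### A.4 Proof of Theorem 3

Write $\Lambda=\operatorname{diag}(a,b)$. After exchanging the periods or the coordinates and rescaling the axes, we may assume that $\log a\ge|\log b|$. Then $a>1$ and $ab>1$. Let $h=a^{-m}$, with the integer $m\ge1$ chosen so that $h\asymp n^{-1/(2s+d^*)}$. When $b<1$, put $q_0=hb^{-m}\le1$, and note that $hq_0=h^{d^*}$.

*Upper bound.* Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Put

$$w_{p,q}(x,y)=\frac{K(x/p)K(y/q)}{pq},\qquad I(p,q)=\int g\,w_{p,q}.$$

A change of variables gives

$$\int w_{p,q}\,(g\circ\Lambda-g)=I(ap,bq)-I(p,q).$$

A Taylor expansion in the first coordinate gives $|I(p,q)-I(p',q)|\le C\max(p,p')^s$. The analogous bound holds in the second coordinate.

If $b>1$, take $w=w_{h,h}$. If $b<1$, take

$$w=\sum_{j=0}^{m}w_{a^{j-1}h,\,b^jq_0}-\sum_{j=0}^{m-1}w_{a^jh,\,b^jq_0}.$$

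In the latter case the contributions of both sums telescope, and

$$\int w\,(g\circ\Lambda-g)=\{I(1,bh)-I(1,h)\}+\{I(h,q_0)-I(h/a,q_0)\}.$$

Also, the $L^2$ norms of the summands are at most $C(hq_0)^{-1/2}(ab)^{-j/2}$. In both cases, therefore, $w$ is supported in $[-1,1]^2$ and

$$\int w=1,\qquad\Big|\int w\,(g\circ\Lambda-g)\Big|\le Ch^s,\qquad\int w^2\le Ch^{-d^*}.$$

Let $Z_i=Y_{i2}-Y_{i1}$ and $\vartheta=\theta_2-\theta_1$. For $i\ge2$ let $w_i=4w(X_{i1})/(n-1)$. The estimator $Z_1+\sum_{i\ge2}w_i(Z_i-Z_1)$ has error

$$\sum_{i\ge2}w_i(Z_i-\vartheta)+\Big(1-\sum_{i\ge2}w_i\Big)(Z_1-\vartheta).$$

Its mean square is at most $C(h^{2s}+h^{-d^*}/n)$, as required.

*Lower bound.* We construct a function $\Gamma$ such that

- $\|\Gamma\|_s\le Ch^{-s}$,
- $|\Gamma\circ\Lambda-\Gamma|\le C$,
- $\Gamma\circ\Lambda-\Gamma=1$ on $[-1,1]^2$, outside a set of area at most $Ch^{d^*}$.

The alternative $g=ch^s\Gamma$, $\theta=(0,-ch^s)$, $\alpha_i=-g(X_{i1})$ then has $\mathrm{KL}\le Cc^2nh^{2s+d^*}$, which proves the bound for small $c$. The construction resembles the logarithmic escape functions of hyperbolic dynamics, see Sjöstrand (1990).

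Let $\ell$ be smooth, with $\ell(v)=\log|v|$ for $|v|\ge1$ and $-1\le\ell\le0$ on $[-1,1]$. Put

$$U=\frac{\ell(x/h)}{\log a},\qquad V=\frac{\ell(y/h)}{|\log b|}.$$

Let $\mu$ be smooth with $\mu(z)=\max(z,0)$ for $|z|\ge1$, and put $\mathcal M(v,v')=v'+\mu(v-v')$. This function commutes with adding a constant to both arguments. It equals their maximum when they differ by at least one. Below, $C_1$ is a sufficiently large constant.

If $b>1$, take $\Gamma=\mathcal M(U,V)$. When $|x|,|y|\ge h$, both arguments rise by one under $\Lambda$. When one of $|x|,|y|$ is below $h$ and the other is at least $C_1h$, the larger argument determines $\Gamma$ before and after the move, and it rises by one. The exceptional set lies in $[-C_1h,C_1h]^2$.

If $b<1$, take $\Gamma=-\mathcal M(U',V)$ with $U'=m+3-U$. On the square, $U'\ge3$ and $U'\circ\Lambda\ge2$. The increment of $\Gamma$ is one in each of the following cases.

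- If $|x|\ge h$ and $|y|\ge h/b$, both $U'$ and $V$ fall by one.
- If $|x|\ge h$ and $|y|<h/b$, then $V\le1$ and $V\circ\Lambda\le0$. So $\Gamma=-U'$ before and after the move.
- If $|x|<h$ and $|y|\ge C_1q_0$, then $U'$ and $U'\circ\Lambda$ are at most $m+3+1/\log a$, while $V\ge m+\log C_1/|\log b|$. So $\Gamma=-V$ before and after the move.

The remaining set has area at most $4C_1hq_0=4C_1h^{d^*}$.

In both constructions the increment is bounded, because $\mathcal M$ is Lipschitz and $|\ell'(v)|\le C/(1+|v|)$. Moreover $|\Gamma|\le C\log(1/h)$ on the rectangle, the derivatives of order $j\ge1$ are $O(h^{-j})$, and

$$|\Gamma(z)-\Gamma(z')|\le C\log(1+|z-z'|/h).$$

These bounds imply $\|\Gamma\|_s\le Ch^{-s}$ for every $s>0$. ∎

### A.5 Proof of Theorem 4

*Lower bound.* The Gaussian submodel with $g=0$ and $\alpha=0$ has minimax risk $\sigma^2(T-1)/n$. For the other two terms, use the construction of A.2 with $|S|=\lfloor T/2\rfloor$ and $\delta$ as in (11). The centred targets are at squared distance

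$$|S|(1-|S|/T)(c_0\eta\delta)^2\ge cT\delta^2 .$$

Le Cam's method then gives the stated bound.

*Upper bound.* The matrix $D$ is an orthogonal projection that annihilates the array $(\alpha_i+\theta_t)$, while $F$ maps this array to $(\theta_t-\bar\theta)_t$. Also $FD=0$ and $\|F\|^2=(T-1)/n$.

The error of (3) is thus $(F-\tilde VD)(\mathbf g+u)$, where $\mathbf g=(g(X_{it}))_{i,t}$. By A2, the scalar array $\mathbf g/C$ is admissible. By A3, the conditional risk given the covariates is then at most

$$C\Big\{\frac Tn+\min_V\max_{\Sigma\in\mathcal S}\Psi(V,\Sigma)\Big\}.$$

The function $\Psi$ is continuous, convex in $V$ and affine in $\Sigma$, and $\mathcal S$ is compact and convex. By Sion's (1958) theorem, the minimum and the maximum may be interchanged.

Fix $\Sigma=GG^\top\in\mathcal S$, where the rows of $G$ form an admissible array. The rows of $\Theta=FG$ and $r=DG$ are the vectors $\Theta_t$ and $r_{it}$ of A.1. The ridge regression formula gives

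$$\min_V\Psi(V,\Sigma)=\min_V\{\|\Theta-Vr\|^2+\|V\|^2\}=\|\Theta P\|^2,\qquad P=(I+r^\top r)^{-1/2}.$$

Since $P$ is a contraction, $GP$ is admissible. Its period vectors are the rows of $\Theta P$, and its residuals satisfy $(rP)^\top(rP)\preceq I$. Lemma 2 therefore applies to $GP$. Each irregular period contributes at most one to $\|\Theta P\|^2$, so

$$\max_{\Sigma\in\mathcal S}\min_V\Psi(V,\Sigma)\le CT\{n^{-1}+(nT)^{-2/(2+\kappa)}+\rho^2\log n\}+\#\{t:\ t\text{ irregular}\}.$$

The last term has expectation at most $2T/n^2$, and $\rho^2\le C(\log n/n)^{2/\kappa}$. Taking expectations completes the proof. ∎
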